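# The Oracle Cost of Universal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** No computable agent learns to act well in every computable environment. We determine how much incomputability is needed. For every Turing oracle we find the best exponent of regret that it supports. The answer is a formula in the discount factor and in the growth rate of the diagonally noncomputable functions that the oracle computes. Regret is bounded from above by exploration potential and from below by hashed combination locks. A dense set of exponents occurs. Convergence of the value without averaging over time costs more: it is possible exactly for the oracles that are high or of PA degree.

## 1 Introduction

A universal reinforcement learning agent should learn to act optimally in every computable environment. Lattimore and Hutter (2011) proved that such an agent cannot be computable, even if optimality is only required on average over time. They asked whether random bits would help.

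The known positive results use strong oracles. The halting problem computes a weakly asymptotically optimal agent (Leike and Hutter, 2015), and a reflective oracle computes one that is asymptotically optimal in mean (Leike et al., 2016). The agent of Cohen et al. (2019) converges almost surely and is also incomputable. These results do not say which oracles are enough, or whether a stronger oracle allows faster learning.

In this paper we answer both questions for polynomial regret bounds and for convergence of the value. The relevant ability of an oracle is *diagonalization*: given a program $p$, name a number that $p$ does not output. We show that, unless the oracle is high, the size of these numbers determines the best exponent of regret (Theorem 4). We also show that the resulting scale is strict (Corollary 13), and we characterize the oracles that compute an asymptotically optimal agent (Theorem 14). We work with two actions and a discount factor above $1/2$.

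Our starting point is *exploration potential* (Leike, 2016), which measures the uncertainty about each candidate environment only through the value of that candidate's optimal policy. A weak oracle cannot run every candidate, but it can supply a finite shortlist. Exploration potential bounds the regret of learning from such a list. The bound is tight enough to be reversed: from any agent we can extract shortlists of the corresponding length.

The closest results in computability theory concern passive learning. Jockusch (1972) characterized the oracles that compute a list containing all computable sequences. Adleman and Blum (1991) showed that identifying all computable functions in the limit takes a high oracle. Neither result involves rates.

For example, let the discount factor be $0.8$. An oracle that diagonalizes with numbers of $\sqrt{|p|}$ bits supports regret about $T^{0.88}$. With numbers of size $\sqrt{|p|}$ it supports regret about $T^{0.67}$. In both cases there are such oracles for which the exponent cannot be improved. Numbers of size $\log|p|$ give $T^{1/2+o(1)}$, and yet they need not suffice for the value to converge.

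## 2 Preliminaries and Notation

At time $t$ the agent picks an *action* $a_t\in\{0,1\}$, and the environment returns a *percept* from a fixed finite set. Each percept carries a rational *reward* $r_t\in[0,1]$, and the rewards $0$ and $1$ both occur. The history before time $t$ is $h_{<t}$. A *policy* $\pi$ gives a distribution on actions for every history. An *environment* $\nu$ gives a distribution on percepts for every history and action. Either is *computable* (from an oracle $X$) if its probabilities can be computed (from $X$) to any precision.

Fix a rational discount factor $\gamma\in(1/2,1)$. Its *half-life* is $c:=1/\log_2(1/\gamma)>1$, so that $\gamma^c=1/2$. The *value* is
$$V^\pi_\nu(h_{<t}):=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma^{k-t}r_k\,\Big|\,h_{<t}\Big].$$
Let $V^*_\nu$ and $Q^*_\nu$ be the optimal value and action value, and let $\pi^*_\nu$ be a deterministic optimal policy. The *gap* at time $t$ is $\Delta_t:=V^*_\nu(h_{<t})-Q^*_\nu(h_{<t},a_t)\in[0,1]$. Unrolling the Bellman equation gives
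$$V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})=\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma^{k-t}\Delta_k\,\Big|\,h_{<t}\Big].\tag{1}$$

Since environments may contain traps, we measure *regret* along the agent's own history:
$$R^\pi_\nu(T):=\sum_{t\le T}\mathbb E^\pi_\nu\big[V^*_\nu(h_{<t})-V^\pi_\nu(h_{<t})\big],\qquad G^\pi_\nu(T):=\sum_{t\le T}\mathbb E^\pi_\nu[\Delta_t].$$
By (1),
$$G^\pi_\nu(T)\le R^\pi_\nu(T)\le \frac{G^\pi_\nu(T)}{1-\gamma}+\frac1{(1-\gamma)^2}.\tag{2}$$
A policy is *strongly asymptotically optimal* if (1) tends to $0$ almost surely in every computable environment. It is *asymptotically optimal in mean* if the expectations of (1) tend to $0$, and *weakly asymptotically optimal* if the time averages of (1) tend to $0$ almost surely.

A *program* is a binary string $p$. We fix a universal machine $U$ such that every partial computable $\psi:\{0,1\}^*\to\mathbb N$ has a prefix $u$ with $U(uw)=\psi(w)$ for all $w$. A total function $f$ is *diagonally noncomputable* (DNC) if $f(p)\ne U(p)$ whenever $U(p)$ is defined. It is *bounded by* $q$ if $f(p)<q(|p|)$ for all $p$.

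An oracle $X$ has *PA degree* if it computes a $\{0,1\}$-valued DNC function. It is *high* if $X'\ge_T\emptyset''$. Equivalently, $X$ computes a function that eventually exceeds each computable function (Martin, 1966). It is *low* if $X'\le_T\emptyset'$. Low oracles are not high.

## 3 The Regret Exponent of an Oracle

### 3.1 Definition

**Definition 1 (Regret Exponent).** $\theta(X)$ is the supremum of all $\theta\ge0$ for which $X$ computes a policy $\pi$ with $R^\pi_\mu(T)=O(T^{1-\theta})$ in every computable environment $\mu$. The constant may depend on $\mu$.

**Definition 2 (Diagonalization Exponents).** If $X$ is high, let $\kappa(X):=\lambda(X):=0$. Otherwise let
$$\begin{aligned}\kappa(X)&:=\inf\{\kappa\in(0,1): X\text{ computes a DNC }f\text{ with }\log(1+f(p))=O(|p|^\kappa)\},\\ \lambda(X)&:=\inf\{\lambda>0: X\text{ computes a DNC }f\text{ with }f(p)=O(|p|^\lambda)\},\end{aligned}$$
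with values $1$ and $\infty$ respectively if the set is empty.

**Remark 3 (Properties of $\kappa$ and $\lambda$).**

(i) They depend neither on $U$ nor on the discount factor.

(ii) Both vanish if $X$ has PA degree.

(iii) If $\lambda(X)<\infty$, then $\kappa(X)=0$.

**Theorem 4 (Oracle Cost of Regret).** For every oracle $X$,
$$\theta(X)=\max\Big\{\frac{1-\kappa(X)}{1+c},\ \ \frac12-\frac{c-1}{2c}\,\lambda(X)\Big\}.$$

Both directions of the proof pass through the following object. For an infinite binary sequence $x$, write $x^{(n)}$ for its prefix of length $2^n$.

**Definition 5 (Shortlists).** Sets $L_n\subseteq\{0,1\}^{2^n}$ are *shortlists* if every computable sequence $x$ satisfies $x^{(n)}\in L_n$ for all large $n$.

**Lemma 6 (Shortlists and Diagonalization).**

(a) A high oracle computes shortlists with $|L_n|\le\log_2n$.

(b) Let $q\ge2$ be computable and nondecreasing with $q(n)=2^{o(n)}$. A DNC function bounded by $q$ computes shortlists with $|L_n|=O(q(2n)\log q(2n)\log n)$.

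(c) Suppose that $X$ is not high and computes shortlists with $|L_{2n}|<2^n$ for large $n$. Then $X$ computes a DNC function with $f(p)\le|L_{2|p|}|$ for all but finitely many $p$.

Part (b) uses zero-error list codes (Elias, 1988). Part (c) adapts an argument of Kjos-Hanssen et al. (2011).

*Proof.* (a) Let $d$ eventually exceed every computable function. Run the first $\lfloor\log_2n\rfloor$ machines for $d(n)$ steps on each of the inputs $1,\dots,2^n$, and collect the complete binary strings that they produce.

(b) Put $q:=q(2n)$ and $\ell:=\lceil q\ln(2q)\rceil$. A random map $\{0,1\}^{2^n}\to\{0,\dots,q-1\}$ fails to be onto on a given set of $\ell$ strings with probability at most $qe^{-\ell/q}\le1/2$. There are at most $2^{\ell2^n}$ such sets. Hence there are maps $\phi_i$, $i\le\ell2^n+1$, such that on every set of $\ell$ strings some $\phi_i$ is onto. Exhaustive search finds these maps from $n$.

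For $e\le\log_2n$, let $p_{e,i}$ be a program that computes the first $2^n$ bits $y$ of the $e$-th machine and outputs $\phi_i(y)$. It only needs to contain $e$, $n$ and $i$. So its length is $n+o(n)$, and $f(p_{e,i})<q$ for large $n$. The set
$$\{y:\phi_i(y)\ne f(p_{e,i})\text{ for all }i\}$$
therefore has fewer than $\ell$ elements. It contains the string computed by machine $e$, if there is one. Let $L_n$ be the union of these sets over $e$.

(c) Divide a binary sequence into fields, one of $|p|$ bits for each program $p$, in order of length. The fields with $|p|\le n$ lie in the first $2^{2n}$ bits. Let $f(p)$ be the least number that appears in field $p$ of no member of $L_{2|p|}$. Then $f(p)\le|L_{2|p|}|$.

Suppose that $f(p)=U(p)$ infinitely often. Given $n$, the oracle can then search for such a $p$ with $|p|\ge n$. Let $d(n)$ be its halting time. As $X$ is not high, some computable nondecreasing $b$ satisfies $b(n)\ge d(n)$ infinitely often.

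Let field $p$ of the sequence $x$ contain $U(p)$ if this output appears within $b(|p|)$ steps and fits, and $0$ otherwise. Then $x$ is computable, and its field $p$ equals $f(p)$ for infinitely many $p$. For these $p$ we have $x^{(2|p|)}\notin L_{2|p|}$, a contradiction. Thus $f$ becomes DNC after finitely many changes. ∎

### 3.2 Sufficiency

Let $w$ be a prior on a class $\mathcal M$, and let $\xi$ be the Bayesian mixture. With $\xi$ as the model, the exploration potential of Leike (2016) is
$$\mathrm{EP}(h):=\sum_{\nu\in\mathcal M}w(\nu\mid h)\,\big|V_\nu^{\pi^*_\nu}(h)-V_\xi^{\pi^*_\nu}(h)\big|.$$

**Proposition 7 (Bound for Finite Classes).** There is a constant $C=C(\gamma)$ with the following property. For every $T$, every $s\ge2$ and every class $\mathcal M$ of at most $s$ environments, some policy $\pi$ satisfies
$$\max_{\nu\in\mathcal M}G^\pi_\nu(T)\le B(s,T):=C\min\Big\{T^{\frac c{1+c}}(\ln s)^{\frac1{1+c}},\ \sqrt{T\,s^{1-1/c}\ln s}\Big\}.$$

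The proof uses posterior sampling (Strens, 2000) with random resampling times (Xu et al., 2022). The comparison with information follows Russo and Van Roy (2016) and Foster et al. (2021). The use of minimax duality follows Bubeck et al. (2015).

*Proof.* Draw the true environment $\mu$ from an arbitrary prior $w$. The agent acts in episodes. At the start of an episode, with history $h$, it draws $\nu$ from $w(\cdot\mid h)$. It then follows $\pi^*_\nu$ for an independent number $\tau$ of steps, where $P(\tau\ge m)=\gamma^{m-1}$.

By (1), the expected sum of the gaps in this episode, given $\mu$ and $\nu$, is $V^*_\mu(h)-V_\mu^{\pi^*_\nu}(h)$. Given the past episodes, $\mu$ and $\nu$ are independent with law $w(\cdot\mid h)$. Averaging over both gives
$$\sum_\nu w(\nu\mid h)\big(V^*_\nu(h)-V_\xi^{\pi^*_\nu}(h)\big)\le\mathrm{EP}(h).$$
The first $T$ episodes cover the first $T$ steps. So if $h_i$ is the history at the start of episode $i$, the prior mean of $G_\mu(T)$ is at most $\sum_{i\le T}\mathbb E[\mathrm{EP}(h_i)]$.

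We now bound $\mathrm{EP}(h)$. Abbreviate $w_\nu:=w(\nu\mid h)$, and let $z$ range over the continuations of $h$ of length $m$. Let $\nu(z)$ be the probability of the percepts of $z$ given its actions. Let $\chi_\nu(z)\in\{0,1\}$ indicate that these actions agree with $\pi^*_\nu$. Put
$$\xi(z):=\sum_\nu w_\nu\nu(z),\qquad W(z):=\sum_\nu w_\nu\chi_\nu(z).$$
Given $\mu$ and $\tau\ge m$, the first $m$ steps have law $W(z)\mu(z)$. Relative entropy dominates squared Hellinger distance, so their mutual information $I_m$ with $\mu$ satisfies
$$I_m\ge\sum_{\nu,z}w_\nu W(z)\big(\sqrt{\nu(z)}-\sqrt{\xi(z)}\big)^2 .$$

Let $D_m:=\sum_{\nu,z}w_\nu\chi_\nu(z)(\xi(z)-\nu(z))_+$. This is the posterior mean of the total variation distance between $\nu$ and $\xi$ over $m$ steps of $\pi^*_\nu$. Since $(\xi-\nu)_+\le2\sqrt\xi\,|\sqrt\xi-\sqrt\nu|$, the Cauchy–Schwarz inequality gives
$$D_m\le2\Big(I_m\sum_{z:W(z)>0}\ \sum_\nu\frac{w_\nu\chi_\nu(z)\xi(z)}{W(z)}\Big)^{1/2}=2\Big(I_m\sum_{z:W(z)>0}\xi(z)\Big)^{1/2}.$$
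The last sum is at most $2^m$, because each action sequence contributes at most $1$. It is also at most $s$, because each policy $\pi^*_\nu$ contributes at most $1$.

The information gained in the whole episode is $\iota(h)=\sum_kP(\tau=k)I_k\ge\gamma^{m-1}I_m$. Comparing the expected rewards one step at a time, we obtain
$$\mathrm{EP}(h)\le(1-\gamma)\sum_{m\ge1}\gamma^{m-1}D_m\le(1-\gamma)\sum_{m\ge1}\min\Big\{\gamma^{m-1},\,2\sqrt{\min(2^m,s)\,\gamma^{m-1}\iota(h)}\Big\}.\tag{3}$$
The chain rule gives $\sum_i\mathbb E[\iota(h_i)]\le\ln s$, and hence $\sum_{i\le T}\mathbb E\sqrt{\iota(h_i)}\le\sqrt{T\ln s}$.

As $2\gamma>1$, the second entries in (3) grow geometrically until $2^m\approx s$ and then decay geometrically. Thus $\mathrm{EP}=O(\sqrt{s^{1-1/c}\iota})$, which yields the second bound in $B$.

The first bound is trivial if $\ln s\ge T$. Otherwise let $d$ be the largest integer with $(2/\gamma)^d\le T/\ln s$. Splitting (3) at $d$ gives
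$$\sum_{i\le T}\mathbb E[\mathrm{EP}(h_i)]\le T\gamma^d+O\big(\sqrt{(2\gamma)^dT\ln s}\big)=O(T\gamma^d)=O\big(T(\ln s/T)^{1/(1+c)}\big).$$

These bounds hold for every prior. There are finitely many deterministic policies for $T$ steps, so the minimax theorem gives one mixture of them that meets the bounds in every $\nu\in\mathcal M$. Conditioning this mixture on the history turns it into a policy. ∎

The exponents can be read off from (3). Exploration potential discounts uncertainty at depth $m$ by $\gamma^m$, and it counts only the branches that some candidate's optimal policy would take. A similar balance between discounting and branching occurs in planning (Bubeck and Munos, 2010).

To apply the proposition, we encode environments as sequences. An *$n$-th approximation* of $\mu$ lists a percept distribution for every history of length less than $n$ and every action. Each distribution has $O(n)$ bits and is within total variation distance $2^{-n}$ of that of $\mu$. A *code* of $\mu$ concatenates approximations for $n=1,2,\dots$ in a fixed format.

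Every computable environment has a computable code. For some constant $K$, the $4T$-th approximation lies in the first $2^{KT}$ bits of a code. Any string of this length defines an environment: read the $4T$-th approximation, and use the uniform distribution in malformed entries and after time $4T$.

> **Algorithm 1** The Shortlist Agent
>
> 1. **for** $T=1,2,4,\dots$ **do**
> 2. &emsp; let $\mathcal M$ be the environments defined by $L_{KT}$, started at the history $h_{<T}$
> 3. &emsp; find a $T$-step policy with rational probabilities that minimizes $\max_{\nu\in\mathcal M}G_\nu(T)$ to within $1$
> 4. &emsp; follow it at times $T,\dots,2T-1$

If $\mathcal M$ is empty, any fixed policy will do. Line 3 is effective, because it approximately minimizes a computable function on a finite-dimensional cube.

**Proposition 8 (Shortlists ⇒ Low Regret).** For every computable $\mu$ and all large $T=2^j$, Algorithm 1 satisfies
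$$\sum_{T\le t<2T}\mathbb E_\mu[\Delta_t]\le B(\max\{2,|L_{KT}|\},T)+2.$$

*Proof.* For large $T$, the class $\mathcal M$ contains the environment $\mu'$ defined by a $4T$-th approximation of $\mu$. From any history and under any policy, $\mu$ and $\mu'$ can be coupled to agree until time $4T$, except with probability $4T2^{-4T}$. Before time $2T$, their values and action values therefore differ by at most $4T2^{-4T}+\gamma^{2T}$. Hence the expected sums of gaps in $\mu$ and $\mu'$ differ by $o(1)$, uniformly in $h_{<T}$. Now apply Proposition 7. ∎

*Proof of "$\ge$" in Theorem 4.* Suppose that $\kappa(X)<\kappa<1$. By Lemma 6(a,b), $X$ computes shortlists with $\log|L_n|=O(n^\kappa)$. Summing Proposition 8 over $T$ and using (2) gives regret $O(T^{(c+\kappa)/(1+c)})$.

Likewise, if $\lambda(X)<\lambda$, then $X$ computes shortlists with $|L_n|=O(n^\lambda)$. The regret is then $O(T^{(1+\lambda(1-1/c))/2}\sqrt{\log T})$. Let $\kappa$ and $\lambda$ decrease to their infima. ∎

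### 3.3 Necessity

We build an environment $\nu_x$ in which low regret requires knowledge of the sequence $x$. It consists of consecutive *blocks*. Block $i$ has a scale $n=n_i$ and a depth $m=m_i$. Both are computable from $i$, with $n_{i+1}\ge2n_i$ and $7\le m\le\log_2n$. Put
$$N:=\lfloor n/m\rfloor,\qquad\ell:=\lfloor\gamma^mN\rfloor,\qquad r:=\lceil32(\gamma/2)^mN\rceil .$$
Note that $r\le N/4+1\le N/2$.

The block starts with $8n$ steps whose rewards are fair coins, whatever the actions. These coins form the *seed* $(u,v)\in\mathbb F^2$, where $\mathbb F$ is the field with $2^{4n}$ elements. Read $y=x^{(n)}$ as the coefficients of a polynomial $P_y$ of degree less than $2^n$. The *hash* of $y$ consists of the first $n$ bits of $vP_y(u)$, written in a fixed basis.

Then come $N$ rounds of $m+1$ steps each. In a round, the agent first enters $m$ bits and receives reward $0$ for each. It then *passes* or *bets*. A pass pays a fair coin. A bet is a *hit* if the entered bits equal the round's key, and a *miss* otherwise. A hit pays $1$ with probability $1/2+\varepsilon$, and a miss pays $1$ with probability $1/2-\varepsilon$. Otherwise the bet pays $0$. We use two kinds of block.

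- *Fresh keys.* The key of round $j$ is the $j$-th group of $m$ bits of the hash, and $\varepsilon:=1/2$.
- *Fixed key.* Every key is the first $m$ bits of the hash, and $\varepsilon:=1/(12\lceil\sqrt r\rceil)$.

Block $i$ ends by time $20n_i$. The agent *clears* it if it scores $r$ hits before it scores $\ell+1$ misses. We will show that one policy can clear a block for only a few strings $y$.

For a set $I$ of positions, say that $y$ *matches* $(I,z)$ if its hash equals $z$ on $I$.

**Lemma 9 (Counting Matches).** Let $n\ge7$, and let $\mathcal I$ be a collection of sets of $d$ positions of the hash. Let $\mathcal P$ be a random set of at most $M\le2^d/8$ pairs $(I,z)$ with $I\in\mathcal I$, which may depend on the seed in any way. If every string in a set $Y$ matches some pair in $\mathcal P$ with probability at least $1/4$, then $|Y|\le128M|\mathcal I|$.

*Proof.* For $y\ne y'$, we have $P_y(u)=P_{y'}(u)$ with probability at most $2^{-3n}$. Otherwise the difference of their hashes is uniform. So the hashes agree on $I$ with probability at most $2^{-d}+2^{-3n}$. If $N_{I,z}$ counts the strings in $Y$ that match $(I,z)$, it follows that
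$$\mathbb E\sum_z\big(N_{I,z}-2^{-d}|Y|\big)^2\le|Y|+2^{-3n}|Y|^2 .$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\frac{|Y|}4\le\mathbb E\sum_{(I,z)\in\mathcal P}N_{I,z}\le\frac{|Y|}8+\sqrt{M|\mathcal I|\big(|Y|+2^{-3n}|Y|^2\big)}.$$
Since $M$ and $|\mathcal I|$ are at most $2^n$, this gives $|Y|^2/64\le M|\mathcal I||Y|+|Y|^2/128$. ∎

**Lemma 10 (One Block).** Fix a policy and the prefix $x^{(n_{i-1})}$, which is empty if $i=1$. Let $Y$ be the set of its extensions $y$ of length $2^{n_i}$ for which block $i$ is cleared with probability at least $1/2$. Then $|Y|\le s_i$, where
$$\log_2s_i:=\begin{cases}96(\gamma/2)^mn+3m+7&\text{for fresh keys,}\\ m+4&\text{for a fixed key.}\end{cases}$$

*Proof.* The history before the block has the same law for all $y\in Y$.

*Fresh keys.* Draw this history, the seed, the coins for the passes, and the agent's random numbers. The agent's behavior is now determined by the outcomes of its bets.

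Consider the sequences of outcomes that end with the $r$-th hit and contain at most $\ell$ misses. Their number is
$$M=\binom{\ell+r}r\le\big(e(2^m/32+1)\big)^r\le2^{mr}/8 .$$
Feed each sequence to the agent. If the agent places all these bets within the block, record a pair $(I,z)$. Here $I$ holds the hash positions of the $r$ rounds that were declared hits, and $z$ holds the bits entered in those rounds.

The resulting set $\mathcal P$ does not depend on $y$. Whenever the block is cleared for $y$, the string $y$ matches a pair in $\mathcal P$. Moreover $|\mathcal I|=\binom Nr\le(eN/r)^r\le4^{mr}$. Lemma 9 with $d=mr$ gives $|Y|\le128\cdot2^{3mr}$. Finally, $mr\le32(\gamma/2)^mn+m$.

*Fixed key.* Let $P_0$ be the law of the history when every bet in this block pays as a miss. It does not depend on $y$. Let $\mathcal P$ be the set of $m$-bit words on which the agent bets $r$ times before it bets $\ell+1$ times on other words. Each such word takes $r$ of the first $\ell+r$ bets. Hence $|\mathcal P|\le(\ell+r)/r\le2^m/8$.

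For $y\in Y$, the block is cleared exactly if the key of $y$ lies in $\mathcal P$. This is decided by the $r$-th bet on that key or by the end of the block, whichever comes first. Until then, the true law and $P_0$ differ in at most $r$ rewards, each with relative entropy at most $16\varepsilon^2$. By Pinsker's inequality, the total variation distance of the stopped laws is at most $\sqrt{8r}\,\varepsilon<1/4$.

So under $P_0$ the key of $y$ lies in $\mathcal P$ with probability at least $1/4$. Lemma 9 with $d=m$ and $|\mathcal I|=1$ gives $|Y|\le16\cdot2^m$. ∎

**Proposition 11 (Low Regret ⇒ Shortlists).** Suppose that $X$ computes a policy $\pi$ such that
$$R^\pi_{\nu_x}(20n_i)=o(\gamma^{m_i}\varepsilon_iN_i)\quad\text{for every computable }x.\tag{4}$$
Then $X$ computes sets $L_{n_i}$ of size at most $i\,s_1\cdots s_i$ such that every computable $x$ satisfies $x^{(n_i)}\in L_{n_i}$ for all large $i$.

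*Proof.* Actions in a round have no effect after that round. Hence a miss has gap $(1-\gamma)\varepsilon$, and so does a pass after the correct key. The first wrong bit of a key has gap at least $(1-\gamma)\gamma^m\varepsilon$. In particular, every round without a hit contributes at least $(1-\gamma)\gamma^m\varepsilon$ to the gaps.

Let $x$ be computable. By (2), (4) and Markov's inequality, with probability tending to $1$ block $i$ has at least $N/2\ge r$ hits and at most $\ell$ misses. It is then cleared.

The probability of clearing block $i$ is computable from $X$ and $y=x^{(n_i)}$. Approximate it to within $1/8$, and call $y$ *accepted* if the result is at least $5/8$. For computable $x$, the prefix $x^{(n_i)}$ is accepted for all large $i$. By Lemma 10, every string has at most $s_i$ accepted extensions from level $i-1$ to level $i$.

Choose a computable $J(i)\to\infty$ so slowly that there are at most $i$ strings at level $J(i)$, where level $0$ holds only the empty string. Let $L_{n_i}$ contain the strings whose prefixes at the levels $J(i)+1,\dots,i$ are all accepted. ∎

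For other $n$ we define $L_n$ by truncating the list at the next larger scale. Note that $\nu_x$ is computable whenever $x$ is.

*Proof of "$\le$" in Theorem 4.* Let $X$ compute a policy with regret $O(T^{1-\theta})$ in every computable environment, where $\theta>0$.

First we show that $\theta\le1/2$. Take a rational $\beta\in(1/2,1)$. Consider two environments in which action $0$ pays a fair coin and action $1$ pays $1$ with probability $1/2\pm t^{-\beta}/4$. The relative entropy between their laws on infinite histories is finite. By the Bretagnolle–Huber inequality, the two probabilities of the wrong action at time $t$ have a sum that is bounded away from $0$. The two regrets therefore add up to $\Omega(T^{1-\beta})$, so $\theta\le\beta$.

This settles the case that $X$ is high, so assume that it is not. Take a rational $\beta\in(0,c/(1+c))$ and the depth $m:=\lfloor\beta\log_2n\rfloor$. We start each sequence of scales late enough to meet the conditions on blocks.

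*Case $\theta\le1/(1+c)$.* Use fresh keys, with the powers of two as scales. Then $\gamma^m\varepsilon N=\Theta(n^{1-\beta/c}/\log n)$, so (4) holds if $\beta<c\theta$. Proposition 11 gives shortlists with $\log|L_n|=O(n^{1-\beta(1+c)/c})$. Apply Lemma 6(c) and let $\beta$ increase to $c\theta$. This yields $\kappa(X)\le1-(1+c)\theta$.

*Case $\theta>1/(1+c)$.* Define $\lambda_0$ by $\theta=\frac12-\frac{c-1}{2c}\lambda_0$. Then $0\le\lambda_0<c/(1+c)$. Use a fixed key and $\beta>\lambda_0$. Since $(\gamma/2)^mN\to\infty$,
$$\gamma^m\varepsilon N=\Theta\big(\sqrt{(2\gamma)^mN}\big)=\Theta\big(n^{(1+\beta(1-1/c))/2}/\sqrt{\log n}\big),$$
so (4) holds. Also $s_i\le16n_i^\beta$.

To keep the product $s_1\cdots s_i$ small, we spread out the scales. Fix a rational $\delta>0$ and an integer $D$ with $(1+\delta)^D\ge1+1/\delta$. Split the scales $2^{\lceil(1+\delta)^j\rceil}$ into $D$ sequences according to $j\bmod D$, and apply Proposition 11 to each.

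Within one sequence we have $i=O(\log\log n_i)$ and $\sum_{l\le i}\log_2n_l\le(1+\delta)\log_2n_i+O(i)$. Therefore $|L_{n_i}|\le n_i^{\beta(1+\delta)+o(1)}$. Every large $n$ lies below a scale of size at most $2n^{1+\delta}$ in one of the sequences. So we obtain shortlists with $|L_n|\le n^{\beta(1+\delta)^2+o(1)}$. Apply Lemma 6(c), and let $\delta\to0$ and $\beta\to\lambda_0$. This yields $\lambda(X)\le\lambda_0$.

In both cases, $\theta$ is at most one of the two terms in Theorem 4. ∎

## 4 Regret Exponents of Low Oracles

Theorem 4 would say little if $\kappa$ and $\lambda$ took only their extreme values. DNC functions with sufficiently different growth rates are known to differ in strength (Ambos-Spies et al., 2004; Khan and Miller, 2017). We need a separation for nearby rates. We use the bushy trees of those papers, together with a covering argument that keeps the diagonalizing programs short.

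**Proposition 12 (Separation).** Let $g\ge2$ be computable, nondecreasing and unbounded, with $g(n)=2^{o(n)}$. Let $b_1,b_2,\dots$ be uniformly computable, positive and nondecreasing, with $b_j(n)=o(g(\lfloor n/2\rfloor))$. Then some low DNC function bounded by $g$ computes no DNC function bounded by any $b_j$.

*Proof.* Order the programs by length. A *string* is a finite initial segment of a function bounded by $g$. Its *width* is its number of one-step extensions.

A set $B$ of strings is *$k$-big above* $\sigma$ if there is a finite tree with root $\sigma$, with all leaves in $B$, and with at least $k$ children at every other node. Otherwise $B$ is *$k$-small above* $\sigma$. For computably enumerable (c.e.) sets, bigness is a c.e. property. We use two standard facts.

1. A union of $j$ sets that are $k$-small above $\sigma$ is $jk$-small above $\sigma$. Otherwise, label each leaf of a witnessing tree by a set that contains it, and pass the labels down by the pigeonhole principle.
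2. If $B$ is $k$-small and $C$ is $k$-big above $\sigma$, then $B$ is $k$-small above some extension of $\sigma$ in $C$. Otherwise the witnessing trees could be concatenated.

A *condition* $(\sigma,B,k)$ consists of a string of width at least $k$ and a c.e. set $B$ that is closed under extension and $k$-small above $\sigma$. By fact 2, $\sigma$ can be lengthened arbitrarily while $B$ stays $k$-small.

We start with the empty string, $k=2$, and the set of strings that agree with $U$ somewhere. We then lengthen $\sigma$ and enlarge $B$ in stages. The limit $f$ has no prefix in any of the sets $B$, so it is DNC.

*Lowness.* For the $e$-th oracle machine, let $C$ be the set of strings on which it halts. Lengthen $\sigma$ until its width is at least $2k$. If $C$ is $k$-big above $\sigma$, move into $C$ by fact 2. Otherwise pass to $(\sigma,B\cup C,2k)$. Either way, we have decided whether the machine halts on $f$.

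*Diagonalization.* Consider an oracle machine $\Gamma$ and a bound $b=b_j$. For large $n$, let $m$ be the number of programs shorter than $\lfloor n/2\rfloor$, and put
$$l:=\lceil b(n)\,m\ln g(n)\rceil+1=2^{n/2+o(n)}.$$

We use programs $p_1,\dots,p_l$, where $p_i$ runs the procedure below and outputs $v_i$. Such a program contains $n$, $i$, and a fixed description of the condition, $\Gamma$ and $b$. It also contains a copy of its own interpreting prefix, so that it can reconstruct all the other programs. Its length is $n/2+o(n)$. Choose $n$ such that these lengths are at most $n$, $m\ge|\sigma|$, and $(b(n)+1)k\le g(\lfloor n/2\rfloor)$.

Call an extension $\tau$ of $\sigma$ of length $m$ *alive* if $B$ is $k$-small above it. At least one extension is alive. For $v<b(n)$, let $C_{i,v}$ be the set of strings on which $\Gamma$ outputs $v$ at input $p_i$.

Suppose that for some alive $\tau$ and some $i$, all the sets $C_{i,v}$ are $k$-small above $\tau$. Then pass to the condition
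$$\Big(\tau,\ B\cup\bigcup_vC_{i,v},\ (b(n)+1)k\Big).$$
This ensures that $\Gamma^f$ is not a total function bounded by $b$.

Otherwise the following procedure terminates. Enumerate until every extension $\tau$ of length $m$ is either seen not to be alive or has, for each $i$, a value $v(\tau,i)$ such that $C_{i,v(\tau,i)}$ is $k$-big above $\tau$. Among the strings of the second kind, successively choose $v_i$ to be the most frequent value of $v(\tau,i)$, and remove the strings with that value.

Each choice removes at least a fraction $1/b(n)$ of the remaining strings. There are at most $g(n)^m$ strings, so none remains after $l$ choices. In particular, any alive $\tau$ has an $i$ with $v(\tau,i)=v_i$. Move from $\tau$ into $C_{i,v_i}$ by fact 2. Then $\Gamma^f(p_i)=v_i=U(p_i)$, so $\Gamma^f$ is not DNC.

Interleave these steps over all machines and bounds. The halting problem can make every choice in the construction, so it computes $f'$. ∎

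**Corollary 13 (A Dense Set of Exponents).** The values $\theta(X)$ of low oracles are dense in $[0,1/2]$. Some low oracle that is not of PA degree has $\theta(X)=1/2$.

*Proof.* For rational $\kappa\in(0,1)$, take $g(n)=2^{\lceil n^\kappa\rceil+1}$. As bounds take all $2^{a\lceil n^{\kappa'}\rceil+a}$ with integers $a\ge1$ and rational $\kappa'\in(0,\kappa)$. The resulting oracle has $\kappa(X)=\kappa$ and $\lambda(X)=\infty$.

For rational $\lambda>0$, take $g(n)=\lceil n^\lambda\rceil+2$ and all bounds $a\lceil n^{\lambda'}\rceil+a$ with rational $\lambda'\in(0,\lambda)$. This gives $\lambda(X)=\lambda$.

For the last claim, take $g(n)=\lceil\log_2(n+4)\rceil$ and the constant bound $2$. In each case apply Theorem 4. ∎

## 5 Oracles for Asymptotic Optimality

Regret bounds tolerate occasional bad time steps. Excluding these has a different price.

**Theorem 14 (Oracle Cost of Convergence).** The following are equivalent.

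(i) $X$ is high or has PA degree.

(ii) $X$ computes a strongly asymptotically optimal policy.

(iii) $X$ computes a policy that is asymptotically optimal in mean.

We use the theorem of Jockusch (1972): (i) holds if and only if some uniformly $X$-computable family of binary sequences contains every computable sequence. Our agent for (ii) adapts that of Cohen et al. (2019), with exploration potential in place of information gain.

*Proof.* (ii)⇒(iii) is bounded convergence.

(iii)⇒(i). For a sequence $x$, consider the *matching environment*, which pays $1$ if $a_t=x_t$ and $0$ otherwise. If $x$ is computable, then $P(a_t=x_t)\to1$ by (1). The probability $P(a_t=1)$ is computable from $X$ and $x_{<t}$. Approximating and rounding it gives a total predictor that errs finitely often on each computable sequence. Continuing every finite string with this predictor gives the required family.

(i)⇒(ii). Read each sequence of the family as a code. For a given history and action, follow its approximations as long as they are well formed and the $n$-th is within $2^{2-n}$ of its predecessor. Take their limit, or the last valid one, or the uniform distribution if there is none. This gives uniformly $X$-computable environments $\nu_1,\nu_2,\dots$ that include all computable ones. Use the prior $w(\nu_i)=2^{-i}$. The uniform environment is in the class, so $\xi$ is positive and the posterior is $X$-computable.

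For each $\nu$ in the class, and for $\xi$, the oracle uniformly computes a deterministic policy $\pi_\nu$ whose gap at time $t$ is at most $2^{-t}$. Define $\mathrm{EP}$ with $\pi_\nu$ in place of $\pi^*_\nu$. Our policy $\pi$ acts uniformly at random with probability
$$\eta_t:=\max_{k\le t}\ \min\Big\{\mathrm{EP}(h_{<k}),\ \frac1{t-k+1}\Big\},$$
and otherwise follows $\pi_\xi$. It is $X$-computable.

We use the following fact of Blackwell and Dubins (1962): if uniformly bounded variables $Z_t$ tend to $0$ almost surely, then so do $\mathbb E[Z_t\mid h_{<t}]$.

Fix $\varepsilon\in(0,1)$ and $m$ with $\gamma^m\le\varepsilon/2$. Suppose that $\mathrm{EP}(h)\ge\varepsilon$. Then
$$\sum_{\nu}w(\nu\mid h)\sum_z|\nu(z)-\xi(z)|\ge\varepsilon,$$
where $z$ ranges over continuations of length $m$. The policy gives the actions of every $z$ probability at least $\alpha:=(\min\{\varepsilon,1/m\}/2)^m$. By Bayes' rule,
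$$\mathbb E^\pi_\xi\Big[\sum_\nu|w(\nu\mid hz)-w(\nu\mid h)|\ \Big|\ h\Big]\ge\alpha\varepsilon .$$

Under the mixture, the posterior converges in $\ell^1$ almost surely, by martingale convergence and Scheffé's lemma. So the left side tends to $0$. It follows that $\mathrm{EP}\to0$ and $\eta_t\to0$. The same fact and (1) then give $V^*_\xi-V^\pi_\xi\to0$.

These limits also hold almost surely under each $\mu$ in the class, because the mixture dominates $\mu$. For the same reason, $V^\pi_\xi-V^\pi_\mu\to0$ by the merging theorem of Blackwell and Dubins. Moreover $1/w(\mu\mid h_{<t})$ is a nonnegative supermartingale under $\mu$, so it stays bounded. As in the sufficiency argument of Leike (2016),
$$V^*_\mu\le V_\xi^{\pi_\mu}+\frac{\mathrm{EP}}{w(\mu\mid h_{<t})}+o(1)\le V^*_\xi+o(1)=V^\pi_\mu+o(1).\qquad∎$$

**Proposition 15 (Weak Asymptotic Optimality).**

(a) If $\kappa(X)<1$, then $X$ computes a weakly asymptotically optimal policy.

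(b) If $X$ computes such a policy and is not high, then for every $\delta>0$ it computes a DNC function with $f(p)=O(2^{\delta|p|})$.

(c) The oracles that compute such a policy have measure zero, even if only deterministic environments are required.

*Proof.* (a) By Theorem 4, $X$ computes a policy with regret $O(T^{1-\theta})$ for some $\theta>0$. Apply Markov's inequality and the Borel–Cantelli lemma along $T=2^j$.

(b) Bounded convergence gives regret $o(T)$. So (4) holds for fresh keys of any constant depth $m\ge7$, with the powers of two as scales. The shortlists satisfy $\log|L_n|=O((\gamma/2)^mn+\log^2n)$ with an absolute constant. Take $m$ large and apply Lemma 6(c).

(c) We use the classical majority vote argument. If the measure is positive, then by countable additivity and the Lebesgue density theorem one machine computes such a policy from more than $9/10$ of all oracles. Call these oracles good.

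We construct a computable $x$ for the matching environment. Given $x_{<t}$, wait until $P(a_t=1)$ has been computed to within $1/10$ on oracles of measure $9/10$. Then choose $x_t$ so that at least half of these play it with probability at most $6/10$. At every time step, good oracles of measure at least $35/100$ err with probability at least $4/10$. But the average error of each good oracle tends to $0$, which contradicts bounded convergence. ∎

Part (c) answers the question of Lattimore and Hutter (2011) in the negative. Part (a), Corollary 13 and Theorem 14 show that weak asymptotic optimality takes strictly less computational power than asymptotic optimality in mean.

## 6 Discussion

Other choices of setting lead to different problems. We assumed two actions and $\gamma>1/2$, and the balance in (3) changes without these assumptions. The lower bound in Theorem 4 needs stochastic environments, because the random seed is what lets $O(n)$ time steps test a string of length $2^n$. Deterministic environments may be cheaper.

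Theorem 4 determines exponents and ignores subpolynomial factors. This matters at $\theta=0$. For weak asymptotic optimality without any rate, Proposition 15 gives a necessary condition and a sufficient condition, and we have not closed the gap between them.

Several questions remain. Which oracles exactly permit sublinear regret? How does the formula change when the effective horizon grows with time? Is a high oracle enough for several universal agents to reach an equilibrium with each other?
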